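# Learning Poisson Intensities with Gaussian Pseudo-Gradients: The Exact Range of $\mathcal L_q$ Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent estimates a Poisson intensity through smooth multiplicative updates. Its existing guarantees concern the objective value and the gradient, and they assume that the iterates stay bounded. In this paper, we determine exactly in which $\mathcal L_q$ norms the estimate itself converges. We consider the algorithm on an interval, with a fixed Gaussian kernel, a positive $C^1$ initialization, a fresh sample path at each iteration, and any deterministic Robbins–Monro step sizes. The iterates converge almost surely in $\mathcal L_q$ for every continuous, strictly positive intensity if and only if $q<3$. For $s$-Hölder intensities, the condition becomes $1/q>(1-2s)/(3-2s)$. All boundary cases are settled. Additionally, the gradient norm tends to zero for every strictly positive $s$-Hölder intensity if and only if $s\ge1/2$. Below this threshold, we construct nearly constant intensities for which the objective converges to its minimum, while the iterates, their reciprocals and the gradient norm are all unbounded.

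## 1. Introduction

The intensity of a Poisson process gives the rate at which events occur, and an estimate of it has to be positive. When the true intensity $x^*$ is defined on an interval $I$, maximizing the expected log-likelihood amounts to minimizing

$$f(x)=\int_I \big(x(t)-x^*(t)\log x(t)\big)\,\mathrm dt$$

over positive functions. The paper *Learning Poisson Intensities with Pseudo Mirror Descent*, cited below as (PMD), does this without projections, by combining a multiplicative update with a kernel-smoothed gradient.

Theorem 1 of (PMD) states that the objective value has a limit, and that the inner product of the mean pseudo-gradient with the gradient has lower limit zero. Its Remark 2 strengthens this to $\|\nabla f(x^{(k)})\|_2\to0$ for an unbiased pseudo-gradient, which the kernel pseudo-gradient is not. The analysis also uses uniform upper and lower bounds on the iterates. This leaves two questions about the Gaussian pseudo-gradient used in practice: (i) in which norms does the estimate converge, and (ii) when do the assumed bounds and the conclusion of Remark 2 hold?

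Later analyses bound the objective under alignment and Polyak–Łojasiewicz hypotheses (Yang et al., 2019; Chakraborty et al., 2022). For a different, penalized estimator, convergence in norm is known when the log-density belongs to the kernel's Hilbert space (Sriperumbudur et al., 2017). The closest results without this restriction concern noiseless maximum entropy fits to finitely many moments. These converge in $\mathcal L_1$, and uniformly for sufficiently smooth positive targets (Borwein & Lewis, 1991; see also Barron & Sheu, 1991). Meanwhile, the linear analogue is classical. Legendre partial sums of a continuous function converge in $\mathcal L_q$ for all $q<4$ (Pollard, 1947), and uniformly above Hölder exponent $1/2$ (Gronwall, 1913). To our knowledge, no sharp answer to (i) or (ii) has been published.

### 1.1. Our Contribution

We answer both questions for strictly positive intensities under Assumption 1 below, which places no bound on the iterates.

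For continuous intensities, the guarantee improves to almost sure convergence in every $\mathcal L_q$ with $q<3$. This includes the $\mathcal L_2$ error plotted in (PMD). The guarantee cannot be improved to $q=3$, so the multiplicative update has a strictly smaller range of convergence than the linear projection. We find the exact range for every Hölder exponent $s\le1$. For $0<s<1/2$, we also give matching upper and lower bounds on how fast the iterates can grow and how fast they can approach zero.

The proofs adapt several classical tools: comparison of a stochastic iteration with its gradient flow, the multiplier identities of Pohozaev (1965), and the positivity argument behind the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975). The main difficulty is that $\log x^{(k)}$ can be unbounded, so the update cannot be linearized.

## 2. Preliminaries on Pseudo Mirror Descent

We take $I=[-1,1]$, which is equivalent to $[0,1]$ by an affine change of variable. Unmarked integrals are over $I$. For $0<s\le1$, let $\mathcal C^s_+$ be the set of strictly positive $s$-Hölder functions on $I$, and let $\mathcal C^0_+$ be the set of strictly positive continuous functions. We write $f^*=f(x^*)$ and recall that $\nabla f(x)=1-x^*/x$.

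With $(Kx)(t)=\int K(t,\tau)x(\tau)\,\mathrm d\tau$, the algorithm is

$$x^{(k)}=x^{(k-1)}\exp\{-\eta_{k-1}g^{(k)}\},\qquad g^{(k)}=Kx^{(k-1)}-\sum_{i=1}^{N_k}K(\tau^{(k)}_i,\cdot),$$

where $\tau_1^{(k)},\dots,\tau^{(k)}_{N_k}$ are the arrival times of the $k$-th sample path.

**Assumption 1** (Standing assumptions).

(i) $K(t,\tau)=\exp\{-(t-\tau)^2/(2\sigma^2)\}$ for a fixed $\sigma>0$.

(ii) $x^{(0)}$ is deterministic, strictly positive and continuously differentiable.

(iii) The sample paths are independent Poisson processes with intensity $x^*$.

(iv) The step sizes are deterministic, with $\eta_k\ge0$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.

We put $S_k=\sum_{j<k}\eta_j$ and, for large $k$, $\ell_k=\log S_k/\log\log S_k$.

## 3. Sharp Convergence Guarantees

### 3.1. Convergence in Norm

Our main result identifies the norms in which the algorithm is consistent.

**Theorem 1.** *Suppose Assumption 1 holds, and let $s\in[0,1]$ and $q\in[1,\infty]$.*

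*(a) If*

$$\frac1q>\frac{1-2s}{3-2s},\tag{1}$$

*then for every $x^*\in\mathcal C^s_+$, almost surely $f(x^{(k)})\to f^*$ and $\|x^{(k)}-x^*\|_q\to0$.*

*(b) If (1) fails, there is $x^*\in\mathcal C_+^s$, with values in $[0.99,1.01]$ and not depending on the step sizes, such that $\limsup_k\|x^{(k)}-x^*\|_q>0$ almost surely. For $s=0$, it can be chosen so that $\limsup_k\|x^{(k)}\|_3=\infty$ almost surely.*

Condition (1) reads $q<3$ at $s=0$ and $q<\infty$ at $s=1/2$. It allows uniform convergence exactly when $s>1/2$.

### 3.2. The Gradient Norm and the Range of the Iterates

Every iterate is positive. The next theorem shows when this positivity is uniform in $k$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $x^*\in\mathcal C^{1/2}_+$, then almost surely $\sup_k\|\log x^{(k)}\|_\infty<\infty$ and $\|\nabla f(x^{(k)})\|_2\to0$.*

*(b) If $0<s<1/2$ and $x^*\in\mathcal C^s_+$, there is a constant $C$ such that almost surely, for all large $k$,*

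$$\exp\{-C\ell_k^{1-2s}\}\le x^{(k)}(t)\le C\ell_k^{1-2s}\qquad(t\in I).$$

*(c) If $0<s<1/2$, there are $c>0$ and $x^*\in\mathcal C^s_+$, with values in $[0.99,1.01]$ and not depending on the step sizes, such that almost surely each of*

$$x^{(k)}(1)\ge c\,\ell_k^{1-2s},\qquad x^{(k)}(1)\le\exp\{-c\,\ell_k^{1-2s}\}$$

*holds infinitely often, and $\limsup_k\|\nabla f(x^{(k)})\|_2=\infty$.*

**Remark 3.** *The proof of Remark 2 in (PMD) first treats the mirror gradient $x^{(k)}-x^*$, and then divides by $x^{(k)}$. For the Gaussian pseudo-gradient, the mirror gradient tends to zero in $\mathcal L_2$ on all of $\mathcal C^0_+$. The conclusion survives the division on all of $\mathcal C^s_+$ exactly when $s\ge1/2$.*

Both theorems are proved in the Appendix.

## 4. The Worst-Case Intensities

We describe the examples informally here. Appendix C gives the construction.

**Hölder intensities.** After $k$ iterations, the algorithm has essentially matched $n\sim\ell_k$ weighted moments of $x^*$. We add to the target a ripple of amplitude $n^{-s}$ that is invisible to the first $n$ moments. An integration by parts then forces the endpoint error $u=\log(x^{(k)}(1)/x^*(1))$ to satisfy $e^u-1-u\gtrsim n^{1-2s}$. For $s<1/2$, one sign of the ripple gives a spike of height $n^{1-2s}$, and the other gives an exponentially deep hole. The spike has width at least $n^{2s-3}$, which accounts for (1).

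**Continuous intensities.** At $q=3$, this estimate falls just short, because the amplitude must tend to zero. We therefore add a second small perturbation, chosen by a fixed point argument so that its sign agrees with the slope of the log-error it produces. Each dyadic distance from the endpoint then contributes to the spike, whose height gains a factor $\log n$.

## 5. Conclusion

In this paper, we found the exact range of $\mathcal L_q$ convergence of pseudo mirror descent with a Gaussian kernel, for strictly positive continuous and Hölder intensities on an interval. Under Assumption 1, the algorithm is always $\mathcal L_2$-consistent on these classes. Bounded log-iterates and a vanishing gradient are guaranteed only from Hölder exponent $1/2$ onward. The divergence is slow, and we make no claim that it is visible in runs of practical length. Other kernels, higher dimensions and reuse of a finite pool of paths are not covered.

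## References

(PMD) *Learning Poisson Intensities with Pseudo Mirror Descent.* Manuscript.

Barron, A. R. and Sheu, C.-H. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19:1347–1369, 1991.

Borwein, J. M. and Lewis, A. S. Convergence of best entropy estimates. *SIAM Journal on Optimization*, 1:191–205, 1991.

Brezis, H. *Opérateurs maximaux monotones*. North-Holland, 1973.

Chakraborty, A., Rajawat, K., and Koppel, A. Sparse representations of positive functions via first and second-order pseudo-mirror descent. *IEEE Transactions on Signal Processing*, 70, 2022.

Gronwall, T. H. Über die Laplacesche Reihe. *Mathematische Annalen*, 74:213–270, 1913.

Karvonen, T. Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels. arXiv:2209.12473, 2022.

Mastroianni, G. and Totik, V. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constructive Approximation*, 16:37–71, 2000.

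Pohozaev, S. I. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Mathematics Doklady*, 6:1408–1411, 1965.

Pollard, H. The mean convergence of orthogonal series I. *Transactions of the AMS*, 62:387–403, 1947.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257, 1971.

Sriperumbudur, B., Fukumizu, K., Gretton, A., Hyvärinen, A., and Kumar, R. Density estimation in infinite dimensional exponential families. *Journal of Machine Learning Research*, 18, 2017.

Szegő, G. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

Yang, Y., Wang, H., Kiyavash, N., and He, N. Learning positive functions with pseudo mirror descent. *Advances in Neural Information Processing Systems*, 2019.

# Appendix

Throughout, $n$ is large, and $C,c>0$ are constants that may change from line to line but do not depend on $n$. Put $\psi(y)=e^y-1-y$ and $\chi(y)=y(e^y-1)$. Then

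$$c\min(|y|,y^2)\le\psi(y)\le\chi(y),\qquad |y|+|e^y-1|\le C\big(\sqrt{\psi(y)}+\psi(y)\big),\tag{2}$$

and $\psi(y+d)\le C(\psi(y)+d^2)$ for $|d|\le1$. Since $f(x)-f^*=\int x^*\psi(\log(x/x^*))$, convergence of the objective to $f^*$ implies convergence in $\mathcal L_1$.

For a polynomial $P$ of degree at most $m$, we use the inequalities of Bernstein, Markov and Nikolskii:

$$|\partial_\theta P(\cos\theta)|\le m\|P\|_\infty,\qquad\|P'\|_\infty\le m^2\|P\|_\infty,\qquad\|P\|_\infty\le Cm^2\|P\|_1.$$

For $\alpha\notin I$, let $\zeta=\zeta(\alpha)=\alpha+\sqrt{\alpha^2-1}$, with $|\zeta|>1$. The function $P\zeta^{-m}$ is bounded and analytic off $I$. The maximum principle and Poisson's formula give, for $a>1$,

$$|P(\alpha)|\le|\zeta|^m\|P\|_\infty,\qquad \frac{|P(a)|}{\zeta(a)^{m}}\le\frac1\pi\int\frac{|P(t)|\sqrt{a^2-1}}{(a-t)\sqrt{1-t^2}}\,\mathrm dt.\tag{3}$$

We write $T_j,U_j$ for the Chebyshev polynomials. A primed sum halves the term of index zero. We have

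$$(1+t)T_j'=jT_j+2j{\sum_{i<j}}'T_i,\qquad \frac{T_j(\alpha)-T_j(t)}{\alpha-t}=2{\sum_{i<j}}'U_{j-1-i}(\alpha)T_i(t).\tag{4}$$

Finally, integrating $p=\sum_j p_jT_j$ against $\sqrt{1-t^2}\,U_j$, which is bounded by one, gives

$$|p_j|\le|p_{j+2}|+C\|p\|_1.\tag{5}$$

## A. Reduction to Polynomial Fits

### A.1. Removing the Noise

Let $w(t)=e^{-t^2/(2\sigma^2)}$. The reproducing kernel Hilbert space $\mathcal H$ of $K$ consists of the functions $v=w\sum_ia_it^i$ with $\|v\|_{\mathcal H}^2=\sum_i\sigma^{2i}i!\,a_i^2<\infty$. It embeds boundedly in $C^2(I)$ and is dense in $C^1(I)$. Also $\|v\|_\infty\le\|v\|_{\mathcal H}$ and $\langle Ky,v\rangle_{\mathcal H}=\int yv$. The Arzelà–Ascoli theorem gives the following principle.

> **(P)** If $y_m$ and $y_me^{d_m}$ converge in $\mathcal L_1$ to the same strictly positive function, and $d_m$ is bounded in $\mathcal H$, then $\|d_m\|_\infty\to0$.

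For continuous $b>0$ and continuous $y$, the functional $F(v)=\int(be^v-yv)$ is smooth and convex on $\mathcal H$. The *flow from $b$ with target $y$* is $be^{V(S)}$, where

$$\dot V=-\nabla F(V)=-K(be^V-y),\qquad V(0)=0.$$

It exists for all $S\ge0$, and $\|\dot V\|_{\mathcal H}$ is nonincreasing (Brezis, 1973). For $v\in\mathcal H$, convexity shows that $\|V-v\|_{\mathcal H}^2+2S(F(V)-F(v))$ has derivative at most $-2S\|\dot V\|_{\mathcal H}^2$. Hence

$$S^2\|\dot V\|_{\mathcal H}^2+\|V-v\|_{\mathcal H}^2+2S\big(F(V)-F(v)\big)\le\|v\|_{\mathcal H}^2.\tag{6}$$

If $X_1$ is this flow and $X_2$ is the flow from $be^v$ with target $\tilde y$, monotonicity of $\nabla F$ gives

$$\|\log(X_2(S)/X_1(S))\|_{\mathcal H}\le\|v\|_{\mathcal H}+S\|y-\tilde y\|_1.\tag{7}$$

From now on, $X=x^{(0)}e^V$ is the flow from $x^{(0)}$ with target $x^*\in\mathcal C^0_+$. By (6) and the density of $\mathcal H$, we have $f(X(S))\to f^*$.

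**Lemma 4.** *Under Assumption 1, almost surely $f(x^{(k)})\to f^*$ and*

$$\sup_{S_k\le S\le S_{k+1}}\|\log(x^{(k)}/X(S))\|_\infty\to0.$$

*Proof.* Let $\Lambda=\int x^*$, $m_k=\int x^{(k)}$ and $\kappa=\min_{I\times I}K>0$. The update gives

$$\log m_{k+1}\le\log m_k+\eta_k(N_{k+1}-\Lambda)+\eta_k(\Lambda-\kappa m_k).$$

The series $\sum\eta_k(N_{k+1}-\Lambda)$ converges almost surely. Summing from the last index at which $m_j\le\Lambda/\kappa$, or from zero if there is none, shows that $m_k$ is almost surely bounded.

Put $v_k=\log(x^{(k)}/x^{(0)})$ and $G_k=\nabla F(v_k)$, so that $\|G_k\|_{\mathcal H}\le m_k+\Lambda$. Then $g^{(k+1)}=G_k+\xi_{k+1}$, where the $\xi_k$ are independent and centered, with $\mathbb E\|\xi_k\|_{\mathcal H}^2=\Lambda$. Define

$$d_k=v_k-V(S_k),\qquad D_k(S)=\int X(S)\,\chi(v_k-V(S))\ge0.$$

Differentiating $\|v_k-(S-S_k)G_k-V(S)\|_{\mathcal H}^2$ on $[S_k,S_{k+1}]$ and adding the noise variance gives

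$$\mathbb E\big[\|d_{k+1}\|_{\mathcal H}^2\mid\mathcal F_k\big]\le\|d_k\|_{\mathcal H}^2-2\int_{S_k}^{S_{k+1}}D_k\,\mathrm dS+\eta_k^2\big(\|G_k\|_{\mathcal H}^2+\|G_0\|_{\mathcal H}\|G_k\|_{\mathcal H}+\Lambda\big),$$

where $\mathcal F_k$ is generated by the first $k$ paths. The last term is almost surely summable. By the almost supermartingale theorem (Robbins & Siegmund, 1971), almost surely $d_k$ is bounded in $\mathcal H$ and the integrals of $D_k$ are summable.

Since $S_k\to\infty$, we have $D_k(S)\to0$ along a sequence with $k\to\infty$ and $S\in[S_k,S_{k+1}]$. Along it, $v_k-V(S)$ is bounded in $\mathcal H$, and each uniform limit point $d$ satisfies $\int x^*\chi(d)=0$. Thus $d=0$, and $\liminf f(x^{(k)})=f^*$.

Almost surely $\sum\eta_k^2\|g^{(k+1)}\|_{\mathcal H}^2<\infty$. Hence, for large $k$,

$$F(v_{k+1})\le F(v_k)-\eta_k\langle G_k,\xi_{k+1}\rangle_{\mathcal H}+m_k\eta_k^2\|g^{(k+1)}\|_{\mathcal H}^2.$$

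The martingale terms have summable conditional variances, so both error series converge almost surely. Therefore $F(v_k)$ converges, and $f(x^{(k)})\to f^*$. Principle (P) now gives $\|d_k\|_\infty\to0$. Finally, $V$ moves by at most $\eta_k\|G_0\|_{\mathcal H}$ on $[S_k,S_{k+1}]$. ∎

### A.2. Truncating the Flow

Let $\lambda_j=(2\sigma)^{-2j}/j!$. Both $\lambda_{n+i}/\lambda_n$ and $\lambda_n/\lambda_{n-i}$ are at most $(C/n)^i$. For $v=w\sum_jp_jT_j\in\mathcal H$,

$$\|wT_j\|_{\mathcal H}\le C\lambda_j^{-1/2},\qquad|p_j|\le C\lambda_j^{1/2}\|v\|_{\mathcal H}.\tag{8}$$

The first bound is Lemma 3.3 of Karvonen (2022). For the second, the coefficient of $T_j$ in $t^{j+2m}$ lies between $0$ and $2^{1-j-2m}\binom{j+2m}m$. By Cauchy–Schwarz,

$$p_j^2\le4\lambda_j\|v\|_{\mathcal H}^2\sum_{m\ge0}\frac{(2\sigma)^{-4m}}{m!^2}\cdot\frac{j!\,(j+2m)!}{(j+m)!^2},$$

and the last fraction is at most $\binom{2m}m\le4^m$.

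Let $0<\epsilon\le1$. A triple $(b,u,h)$, with $b\in C^1$ and $h$ continuous, is an *$(n,\epsilon)$-fit* if

$$c\le b\le C,\qquad\sqrt{1-t^2}\,|b'|\le Cn\epsilon,\qquad\|h\|_\infty\le C\epsilon,\qquad\int\psi(u)\le C\epsilon^2,\tag{9}$$

and the following two conditions hold:

- $u=wp$ for a real polynomial $p$ of degree at most $n+12$.
- With $r=b(e^u-1)-h$, the function $\rho=wr$ is orthogonal to all polynomials of degree at most $n-12$.

Constants in statements about fits depend only on $\sigma$, on the constants in the hypotheses, and on $q$ where it appears.

**Lemma 5.** *Suppose $\tilde u\in\mathcal H$, the triple $(b,\tilde u,\tilde h)$ satisfies (9), and*

$$\|\tilde u\|_{\mathcal H}\le C\epsilon\lambda_{n+1}^{-1/2},\qquad\|K(b(e^{\tilde u}-1)-\tilde h)\|_{\mathcal H}\le C\epsilon\lambda_n^{1/2}.$$

*Then there is an $(n,\epsilon)$-fit $(b,u,h)$ with $\|u-\tilde u\|_{C^1}+\|h-\tilde h\|_\infty\le C\epsilon n^{-4}$.*

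*Proof.* Obtain $u$ by truncating the Chebyshev series of $\tilde u/w$ at degree $n+12$. By (8) and $|T_j'|\le j^2$, the error is $O(\epsilon n^{-6})$ uniformly and $O(\epsilon n^{-4})$ in $C^1$.

By (8), the integral of $w(b(e^{\tilde u}-1)-\tilde h)$ against $T_j$ is $O(\epsilon n^{-6})$ for $j\le n-12$. Since $\int e^{\tilde u}\le C$, this remains true with $u$ in place of $\tilde u$. Each Legendre polynomial is a convex combination of Chebyshev polynomials of no larger degree. So the Legendre projection $\Pi$ of $w(b(e^u-1)-\tilde h)$ onto degree $n-12$ satisfies

$$\|\Pi\|_\infty\le C\epsilon n^{-6}\sum_{j\le n}(j+\tfrac12)\le C\epsilon n^{-4}.$$

Take $h=\tilde h+\Pi/w$. ∎

For large $S$, define $n=n(S)$ by $\lambda_n^{-1}\le S<\lambda_{n+1}^{-1}$. Stirling's formula gives $n\sim\log S/\log\log S$.

**Lemma 6.** *Let $\omega$ be the modulus of continuity of $z=w^{-1}\log(x^*/x^{(0)})$, and let $\epsilon=\omega(1/n)+1/n$. For large $S$, there is an $(n,\epsilon)$-fit with $\|\log(X(S)/x^*)-u\|_\infty\le C\epsilon$.*

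*Proof.* Average $z(\cos\theta)$ over a centered window of length $1/n$, and convolve with a Jackson kernel. This gives a polynomial $P$ of degree at most $n-2$ with $\|z-P\|_\infty\le C\epsilon$ and $\sqrt{1-t^2}|P'|\le Cn\epsilon$. Set

$$v=wP,\qquad b=x^{(0)}e^v,\qquad \tilde h=x^*-b,\qquad \tilde u=V(S)-v.$$

The Chebyshev coefficients of $P$ are bounded, so (8) gives $\|v\|_{\mathcal H}^2\le C/\lambda_{n-2}\le C\epsilon^2S$. Also $f(b)-f^*\le C\epsilon^2$. By (6),

$$S^2\|\dot V\|_{\mathcal H}^2+\|\tilde u\|_{\mathcal H}^2+2S\big(f(X(S))-f^*\big)\le C\epsilon^2S.$$

Since $\tilde u=\log(X(S)/x^*)+O(\epsilon)$, all hypotheses of Lemma 5 hold. ∎

## B. Proof of the Upper Bounds

### B.1. Basic Estimates for a Fit

By (2) and (9), $\|p\|_1+\|\rho\|_1\le C\epsilon$. For a polynomial $P=\sum P_jT_j$ of degree at most $n+13$, put $[P]=\sum_{j>n-12}|P_j|$. Orthogonality gives $|\int P\rho|\le C\epsilon[P]$.

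By (5), $|p_j|\le C\epsilon$ for $j\ge n-12$. Using (4) and $(1-t^2)T_j'=\frac j2(T_{j-1}-T_{j+1})$, we obtain

$$[p]\le C\epsilon,\qquad[(1+t)p']+[(1-t^2)p']\le Cn\epsilon.\tag{10}$$

Since $p\rho=ur=b\chi(u)-uh$, it follows that $\int\chi(u)+\int|ur|\le C\epsilon^2$.

Let $R(\alpha)=\int\rho(t)(\alpha-t)^{-1}\mathrm dt$. The second identity in (4) gives, for $|\alpha|\le3$ and $\alpha\notin I$,

$$P(\alpha)R(\alpha)=\int\frac{P\rho}{\alpha-t}+O(\epsilon[P]).\tag{11}$$

If $Q\ge0$ on $I$ and $\deg Q\le n-12$, then $\int Q\rho=0$. As $\rho\ge-C$, we get

$$\int Q|\rho|+\int Qe^u\le C\int Q.\tag{12}$$

We apply this to polynomials built from

$$Q_l(t)=\Big(\frac{1-T_l(t)}{l^2(1-t)}\Big)^2,\qquad Q_l(\cos\theta)=\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^4.$$

Here $\deg Q_l=2l-2$, $0\le Q_l\le1$ on $I$, and $\int Q_l\le Cl^{-2}$.

**Lemma 7.** *Let $100n^{-2}\le\delta\le1$ and $a=1+\delta$. On the disk $\mathbb D=\{|\alpha-a|\le\delta/2\}$,*

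$$|R(\alpha)|\,|\zeta|^n\le C\min\Big(1,\int\frac{|r|}{a-t}\Big).$$

*Proof.* On $\mathbb D$ we have $1+\sqrt\delta\le|\zeta|\le1+C\sqrt\delta$. Take $l=\lceil\delta^{-1/2}\rceil$, $m=\lfloor n/2\rfloor-l-5$ and $Q=T_m^2Q_l$. Then $\deg Q\le n-12$, $m\ge l$ and $2\le|\zeta|^l\le C$. The identities $T_m=(\zeta^m+\zeta^{-m})/2$ and $T_l-1=\zeta^l(1-\zeta^{-l})^2/2$ give $|Q(\alpha)|\ge c|\zeta|^n$.

Since $[Q]=0$, (11) yields $|R|\,|\zeta|^n\le C\int Q|\rho|/(a-t)$. The bound by a constant follows from (12), $a-t\ge\delta$ and $\int Q\le C\delta$. The other bound follows from $Q\le1$. ∎

### B.2. Bounding the Logarithm

**Proposition 8.** *For a fit with $\epsilon$ small enough, $A=\|u\|_\infty$ satisfies $\min(A,A^2)\le Cn^{1+C\epsilon}\epsilon^2$.*

*Proof.* Let $M\ge10$ be a large constant, fixed at the end. The constants $C,c$ in this proof do not depend on $M$. Assume $\gamma=M\epsilon\le1/4$, write $\chi=\chi(u)$, and define

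$$Y=\max_{\pm}\ \max_{M^2n^{-2}\le\delta\le1}\ \delta^{1/2+\gamma}\int\frac{\chi}{1+\delta\pm t}.$$

Then

$$\int_{1-|t|\le d}\chi\le CYd^{1/2-\gamma}\qquad(d\ge M^2n^{-2}).\tag{13}$$

*Step 1: reduction to a bound on $Y$.* Suppose $|u|$ attains $A$ at $\cos\theta_0$, where by symmetry $\theta_0\le\pi/2$. Put $\vartheta=\theta_0+1/n$. By Bernstein's inequality, $|u|\ge A/2$ for $\theta\in[\theta_0,\theta_0+c/n]$. In the variable $t$, this interval has length at least $c\vartheta/n$ and lies in $\{1-t\le(M\vartheta)^2\}$. By (2) and (13),

$$\min(A,A^2)\le CMn^{1+2\gamma}Y.\tag{14}$$

It suffices to show that $Y<M\epsilon^2$.

Suppose instead that $Y\ge M\epsilon^2$. After reflection, the maximum defining $Y$ is attained with the minus sign, at some $\delta$. Put

$$a=1+\delta,\qquad N=n\sqrt\delta\ge M,\qquad J=\int\frac\chi{a-t}=Y\delta^{-1/2-\gamma}.$$

Apply (13) and Cauchy–Schwarz on the sets $\{2^i\delta\le a-t<2^{i+1}\delta\}$, and sum over the nonempty ones. This gives

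$$\int\frac{\chi}{\sqrt{a-t}}\le\frac C\gamma\sqrt\delta\,J,\qquad\int\frac{\sqrt\chi}{\sqrt{a-t}}\le C\sqrt Y,\qquad\int\frac{\sqrt\chi}{a-t}\le C\sqrt J.\tag{15}$$

*Step 2: $p$ grows almost as fast as $\zeta^n$ near $a$.* By (2) and (15),

$$\int\frac{|r|}{a-t}\le C\big(J+\sqrt J+\epsilon\log(3/\delta)\big)\le C(J+\sqrt J).$$

Lemma 7 therefore gives $|R\zeta^n|\le C\min(1,\sqrt J)$ on $\mathbb D$.

For $\alpha\in\mathbb D$, we have $\operatorname{Re}(\alpha-t)^{-1}\ge\frac23(a-t)^{-1}$ and $|\alpha-t|^{-1}\le2(a-t)^{-1}$. Apply (11) to $p$, and use $p\rho=b\chi-uh$. For large $M$,

$$\operatorname{Re}(pR)\ge cJ-C\epsilon(J+\sqrt J)-C\epsilon^2\ge cJ/2\quad\text{on }\mathbb D.$$

Dividing by the bound on $R$ gives the first inequality below, and (3) and (14) give the others:

$$c\max(J,\sqrt J)\le|p\zeta^{-n}|\le CA\le CN^3\max(J,\sqrt J)\quad\text{on }\mathbb D.$$

Thus $\log|p\zeta^{-n}|$ is harmonic on $\mathbb D$, with oscillation at most $C\log N$. The interior gradient estimate yields

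$$\Big|\frac{p'(a)}{p(a)}-\frac n{\sqrt{a^2-1}}\Big|\le\frac{C\log N}\delta.$$

Since $n/\sqrt{a^2-1}\ge N/(2\delta)$, for large $M$ we have $p'(a)/p(a)\ge N/(4\delta)$. With $P=(1-t^2)p'$, it follows that

$$|P(a)R(a)|\ge cNJ.\tag{16}$$

*Step 3: integration by parts.* Let $\mu=(1-t^2)/(a-t)$. It vanishes at $\pm1$, and

$$0\le\mu\le2,\qquad\mu\le\frac{\sqrt{2(1-t^2)}}{\sqrt{a-t}},\qquad|\mu'|\le\frac4{a-t}.$$

Since $wp'=u'-(w'/w)u$,

$$\int\frac{P\rho}{a-t}=-\int(\mu b)'\psi(u)-\int\mu\frac{w'}wb\chi-\int\mu wp'h.$$

For the last term, we use the weighted Bernstein inequality of Mastroianni & Totik (2000). It states that $\int\sqrt{1-t^2}\,|p'|\,\Omega\le C\deg(p)\int|p|\,\Omega$ for every doubling weight $\Omega$, with $C$ depending only on the doubling constant. The weights $(a-t)^{-1/2}$ are doubling uniformly in $a\ge1$.

Together with (9)–(11), (15) and (16), this gives

$$cNJ\le CJ+Cn\epsilon\int\frac{\chi+\sqrt\chi}{\sqrt{a-t}}+Cn\epsilon^2\le CJ+\frac CMNJ+Cn\epsilon\sqrt Y+Cn\epsilon^2.$$

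Now $N\ge M$, $\epsilon^2\le Y/M$ and $nY\le NJ$. So the right side is at most $CM^{-1/2}NJ$, which is a contradiction for large $M$. ∎

### B.3. Bounding the Spikes

**Proposition 9.** *For a fit, $\|e^u\|_\infty\le C(1+A)$. For $2\le q<\infty$ and $\nu=\max(1,(q-1)/2)$,*

$$\int e^{qu}\le C\big(1+\epsilon^2(1+A)^{\nu-1}+n^{-2}(1+A)^{q-1}\big).$$

*Proof.* For $1\le j\le n$, let $\theta_j=j\pi/n$, $\Theta_j=[\theta_j-\pi/n,\theta_j]$ and $I_j=\cos\Theta_j$. With $l=\lfloor n/4\rfloor$, define the polynomial

$$Q(\cos\theta)=Q_l(\cos(\theta-\theta_j))+Q_l(\cos(\theta+\theta_j)).$$

It is at least $c$ on $I_j$, and $\int Q\le C(n^{-1}\sin\theta_j+n^{-2})\le C|I_j|$. By (12),

$$\int_{I_j}e^u\le C|I_j|.\tag{17}$$

The first two and last two cells have length of order $n^{-2}$. Markov's inequality gives $|u'|\le Cn^2A$, so (17) forces $e^u\le C(1+A)$ on these cells. They contribute at most $Cn^{-2}(1+A)^{q-1}$ to $\int e^{qu}$.

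For $3\le j\le n-2$, view $u$ as a function of $\theta$. Put $\Theta_j^*=\Theta_{j-1}\cup\Theta_j\cup\Theta_{j+1}$ and $A_j=n^{-2}\max_{\Theta_j^*}|\partial_\theta^2u|$. On $\Theta_j^*$, $\sin\theta$ is comparable to $n|I_j|$, so (17) gives $\int_{\Theta_j^*}e^u\,\mathrm d\theta\le C/n$. For $\theta\in\Theta_j$ and $|y|\le n^{-1}(1+A_j)^{-1/2}$,

$$u(\theta+y)+u(\theta-y)\ge2u(\theta)-1.$$

By convexity of the exponential, $e^u\le C\sqrt{1+A_j}$ on $I_j$. Bernstein's inequality gives $A_j\le CA$, which proves the first claim. By (17), these cells contribute at most $C+C\sum_jA_j^\nu|I_j|$.

The function $p(\cos\theta)$ is reproduced by a convolution kernel whose Fourier coefficients are a fixed smooth cutoff at scale $n$. For $i\le2$, the $i$-th derivative of this kernel is at most $Cn^{1+i}(1+n|y|)^{-3}$ on $[-\pi,\pi]$. By Jensen's inequality, for every $\theta\in\Theta_j$,

$$A_j^\nu\le C\int_{-\pi}^\pi\frac{n\,|p(\cos(\theta+y))|^\nu}{(1+n|y|)^3}\,\mathrm dy.$$

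Multiply by $\sin\theta\le|\sin(\theta+y)|+|y|$, integrate over $\Theta_j$, and sum. We get

$$\sum_jA_j^\nu|I_j|\le C\int_0^\pi|p(\cos\theta)|^\nu\Big(\sin\theta+\frac1n\Big)\mathrm d\theta\le C\int|u|^\nu+Cn^{-2}A^\nu.$$

Finally, $|u|^\nu\le1+C(1+A)^{\nu-1}\psi(u)$ and $\nu\le q-1$. ∎

### B.4. Proving Theorems 1(a), 2(a) and 2(b)

By Lemma 4, it suffices to treat $X(S)$, which converges to $x^*$ in $\mathcal L_1$. Take the fit of Lemma 6. Then $\epsilon\to0$. If $s>0$, then also $\epsilon\le Cn^{-s}$ and $n^{C\epsilon}\to1$.

If $s>1/2$, Proposition 8 gives $A\to0$, and hence uniform convergence. If $s=1/2$, it gives $A\le C$. Then $X(S)$ is bounded above and below, so it converges in every $\mathcal L_q$ with $q<\infty$, and Theorem 2(a) follows.

If $0<s<1/2$, Propositions 8 and 9 give $A+\|e^u\|_\infty\le Cn^{1-2s}$, which is Theorem 2(b).

For $0\le s<1/2$, we have $1+A\le n^{1-2s+o(1)}$, and (1) is equivalent to $(1-2s)(q-1)<2$. Take such a $q\ge2$. The last term in Proposition 9 tends to zero. The middle term is $\epsilon^2$ when $q\le3$. When $q>3$, necessarily $s>0$, and it is at most

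$$Cn^{-2s+(1-2s)(q-3)/2}=Cn^{(1-2s)(q-1)/2-1}\to0.$$

So $\|X(S)\|_q$ stays bounded. Since (1) is a strict inequality, interpolation with $\mathcal L_1$ convergence proves Theorem 1(a). ∎

## C. Proof of the Lower Bounds

### C.1. Forcing a Large Endpoint Value

Let $h_n=w^{-1}(1-t^2)^{3/2}U_{n+2}$, so that $wh_n=\sin^2\theta\,\sin((n+3)\theta)$ at $t=\cos\theta$. Then $h_n\in C^1$, $\|h_n\|_\infty\le C$ and $\|h_n'\|_\infty\le Cn$. Orthogonality of the $U_j$ gives

$$\int wh_nT_j=0\quad(j<n),\qquad\int wh_nT_n=-\frac\pi{16}.$$

By (8) and duality, $\|Kh_n\|_{\mathcal H}\le C\lambda_n^{1/2}$.

Fix $b\in C^1$ with $1/2\le b\le2$. For real $\epsilon$ and continuous $\varphi$, let $be^u$ be the flow from $b$ with target $b+\epsilon h_n+\varphi$, evaluated at time $S=1/\lambda_n$. Put $r=b(e^u-1)-\varphi$.

**Lemma 10.** *There are $\epsilon_0,\beta,c,C>0$, depending only on $\sigma$, such that for $n\ge n_0(b,\sigma)$, $|\epsilon|\le\epsilon_0$ and $\|\varphi\|_\infty\le\beta|\epsilon|$,*

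$$\int\psi(u)\le C\epsilon^2,\qquad\|u\|_{\mathcal H}\le C|\epsilon|\lambda_n^{-1/2},\qquad\|Kr\|_{\mathcal H}\le C|\epsilon|\lambda_n^{1/2},\tag{18}$$

$$\int(1+t)u'r\ge cn\epsilon^2,\qquad 2b(1)\psi(u(1))\ge cn\epsilon^2+\int(1+t)u'\varphi.\tag{19}$$

*When $\varphi=0$ and $\epsilon\ne0$, changing the sign of $\epsilon$ changes the sign of $u(1)$.*

*Proof.* Let $\Psi=\int b\psi(u)$. Inequality (6) with $v=0$ gives

$$S\|\dot u\|_{\mathcal H}^2+S^{-1}\|u\|_{\mathcal H}^2+2\Psi\le2\int u(\epsilon h_n+\varphi)\le C|\epsilon|(\sqrt\Psi+\Psi).$$

For small $\epsilon_0$, this gives $\Psi\le C\epsilon^2$, and the left side is at most $C|\epsilon|\sqrt\Psi$. As $Kr=-\dot u+\epsilon Kh_n$, (18) follows. Also $\|u\|_1+\|r\|_1\le C|\epsilon|$.

Pairing the identity for $Kr$ with $wT_n$ gives

$$\frac{\pi|\epsilon|}{16}\le\|r\|_1+C\sqrt S\,\|\dot u\|_{\mathcal H}\le C\sqrt\Psi+2\beta|\epsilon|+C\big(|\epsilon|\sqrt\Psi\big)^{1/2}.$$

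For $\beta\le1/20$, this forces $\Psi\ge c_1\epsilon^2$, with $c_1>0$ independent of $\beta$. Decreasing $\beta$, we obtain $\int ur\ge\Psi-\beta|\epsilon|\|u\|_1\ge c_1\epsilon^2/2$.

Write $u=wp$ with $p=\sum_jp_jT_j$, and put $\rho_j=\int wT_jr$. Let $\xi=C/\sqrt n$. By (8), (18) and (5),

$$|p_{n+i}|\le C|\epsilon|\xi^i,\qquad|\rho_{n-i}|\le C|\epsilon|\xi^i,\qquad|p_{n-i}|\le C(i+1)|\epsilon|,\qquad|\rho_{n+i}|\le C|\epsilon|.$$

Summing these bounds and using (4), we find

$$\int ur=\sum_jp_j\rho_j=p_n\rho_n+O(\xi\epsilon^2),$$

$$\int(1+t)wp'r=\sum_jjp_j\Big(\rho_j+2{\sum_{i<j}}'\rho_i\Big)=np_n\rho_n+O(n\xi\epsilon^2).$$

Moreover, $u'-wp'=(w'/w)u$ and $\int|ur|\le\int ur+2\int|u\varphi|\le C\epsilon^2$. Hence $\int(1+t)u'r=n\int ur+O(\sqrt n\,\epsilon^2)$, which proves the first part of (19). The second part follows, after decreasing $c$, from

$$\int(1+t)u'(r+\varphi)=2b(1)\psi(u(1))-\int((1+t)b)'\psi(u).$$

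For $\varphi=0$, the map $\epsilon\mapsto u(1)$ is continuously differentiable, by smooth dependence of the flow on parameters, and it vanishes at zero. By (19), it has no other zero in $[-\epsilon_0,\epsilon_0]$, and its derivative at zero is nonzero. It therefore has opposite signs on the two sides of zero. ∎

### C.2. Reaching the Exponent Three

**Lemma 11.** *Fix $b$ as above and $\epsilon_1\in(0,\epsilon_0]$. For every large $n$, there are $\epsilon=\pm\epsilon_1$ and a continuous $\varphi$ with $\|\varphi\|_\infty\le\beta\epsilon_1$ such that $\int e^{3u}\ge c(\log n)^2$. Here $c>0$ may depend on $b$ and $\epsilon_1$.*

*Proof.* Constants in this proof may depend on $b$ and $\epsilon_1$.

*Step 1: choosing the perturbation.* Choose the sign of $\epsilon$ so that $u(1)>0$ when $\varphi=0$. Consider the map

$$\varphi\longmapsto\beta\epsilon_1\min\{1,u(1)_+\}\tanh(u')$$

on the closed ball of radius $\beta\epsilon_1$ in $C(I)$. By (7) and the embedding $\mathcal H\subset C^2$, it is continuous and compact. Schauder's theorem gives a fixed point, at which $u'\varphi\ge0$.

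If $u(1)\le0$ at this point, then $\varphi=0$, contradicting the choice of sign. So $u(1)>0$, and (19) gives $u(1)\ge1$ for large $n$. Hence $\varphi=\beta\epsilon_1\tanh(u')$. Put $W=\int(1+t)|u'|$. Since $y\tanh y\ge|y|-1$, (19) gives

$$e^{u(1)}\ge cW.\tag{20}$$

*Step 2: every scale contributes to $W$.* By (18), Lemma 5 applies to $(b,u,\varphi)$. Let $\bar u=wp$, $\bar r$, $\rho=w\bar r$ and $R$ belong to the resulting fit. Then $\|u'-\bar u'\|_\infty+\|r-\bar r\|_1\le Cn^{-4}$. The Markov and Nikolskii inequalities give $\|\bar u'\|_\infty\le Cn^4$, and Section B.1 gives $\int|\bar u\bar r|\le C$. Therefore

$$\|u'r-p'\rho\|_1\le C.\tag{21}$$

Take $n^{-1/2}\le\delta\le n^{-1/4}$, $a=1+\delta$ and $\mu=(1-t^2)/(a-t)$. Because $u'\varphi\ge0$,

$$\int\mu u'r=-\int(\mu b)'\psi(u)-\int\mu u'\varphi\le\frac C\delta\le C\sqrt n.$$

Subtract this from the first inequality in (19), noting that $1+t-\mu=\delta(1+t)/(a-t)\le2$. With $P=(1+t)p'$, (21) gives

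$$\delta\int\frac{P\rho}{a-t}\ge cn.$$

By (10) and (11), $\delta|P(a)R(a)|\ge cn-C\delta n$. Now apply Lemma 7, and then apply (3) to $(1-t^2)P$:

$$cn\le\delta\,|P(a)|\,\zeta(a)^{-n}\le C\int|P(t)|\,\frac{\sqrt{\delta(1-t)}}{\delta+1-t}\,\mathrm dt.$$

Integrate against $\mathrm d\delta/\delta$ over $[n^{-1/2},n^{-1/4}]$. Since $\int_0^\infty\frac{\sqrt{\delta y}}{\delta+y}\frac{\mathrm d\delta}\delta=\pi$ for $y>0$, we obtain $\|P\|_1\ge cn\log n$. Also $\|u'-wp'\|_1\le C$, so

$$W\ge cn\log n.$$

*Step 3: the width of the spike.* On $[0,1]$ we have $|u|\le W+\|u\|_1\le CW$. Markov's inequality for $p$ on $[0,1]$ gives $|u'|\le Cn^2W$ there. By (20), $e^u\ge cW$ on an interval of length $c/(n^2W)$. Thus $\int e^{3u}\ge cW^2/n^2\ge c(\log n)^2$. ∎

### C.3. Proving Theorems 1(b) and 2(c)

Condition (1) can fail only for $s\le1/2$. Fix such an $s$, and let $\mathcal B=\{x^{(0)}e^v:v\in\mathcal H\}$. Elements of $\mathcal B$ approximate every positive $C^1$ function in $C^1$, and every positive continuous function uniformly. Put $\alpha_j=10^{-3}2^{-j}$ and $S^{(0)}=1$, and choose $b_1\in\mathcal B$ within $10^{-3}$ of the constant $1$.

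**Construction.** Given $b_j=x^{(0)}e^{v_j}$, we choose a degree $n_j$ at least twice the previous one, the time $S^{(j)}=1/\lambda_{n_j}>S^{(j-1)}$, and a target $y_j$ with $\|y_j-b_j\|_\infty\le\alpha_j/S^{(j-1)}$. Let $b_je^{u_j}$ and $X_j$ be the flows with target $y_j$, started from $b_j$ and from $x^{(0)}$ respectively, at time $S^{(j)}$. By (7), their log-ratio has $\mathcal H$-norm at most $\|v_j\|_{\mathcal H}$. The choice depends on $s$.

- If $s=0$, first take $\epsilon_1$ small enough to meet the bound on $y_j-b_j$. Then take the target from Lemma 11, with $n_j$ so large that $\|X_j\|_3\ge j$.

- If $s>0$, take $y_j=b_j\pm n_j^{-s}h_{n_j}$. By Lemma 10, the sign can be chosen so that $u_j(1)$ is positive for odd $j$ and negative for even $j$. As $n_j\to\infty$, both flows converge to $b_j$ in $\mathcal L_1$, by (18) and by (6) with $v=v_j$. By (P), we can take $n_j$ so large that their log-ratio is uniformly at most $\alpha_j$ in absolute value.

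Then choose $b_{j+1}\in\mathcal B$ within $\alpha_j/S^{(j)}$ of $y_j$, uniformly if $s=0$ and in $C^1$ if $s>0$.

The uniform limit $x^*=\lim_jb_j$ is continuous and takes values in $[0.99,1.01]$. For $s>0$, it is a $C^1$ function plus $\sum_j\pm n_j^{-s}h_{n_j}$. It is therefore $s$-Hölder, because

$$\sum_jn_j^{-s}\min(1,n_j|t-t'|)\le C|t-t'|^s.$$

The construction does not involve the step sizes. It also ensures that $S^{(j)}\|x^*-y_j\|_1\to0$. So by (7), the flow $X$ with target $x^*$ satisfies $\|\log(X(S^{(j)})/X_j)\|_\infty\to0$.

**The case $s=0$.** We have $\|X(S^{(j)})\|_3\to\infty$, and hence the same holds for every $q\ge3$.

**The case $s=1/2$.** By (19), $|u_j(1)|\ge c$, with $c$ independent of $j$. Since $b_j\to x^*$, the values $X(S^{(j)})(1)$ stay away from $x^*(1)$. Uniform convergence therefore fails.

**The case $0<s<1/2$.** Write $n=n_j$. By (19), for large $j$,

$$X(S^{(j)})(1)\ge cn^{1-2s}\quad(j\text{ odd}),\qquad X(S^{(j)})(1)\le e^{-cn^{1-2s}}\quad(j\text{ even}).$$

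By Lemma 6 and Proposition 8, $\log X(S^{(j)})$ is within $O(1)$ of a function $wp$ with $\deg p\le n+12$ and $\|p\|_\infty\le Cn^{1-2s}$. Markov's inequality shows that $X(S^{(j)})$ is comparable to its endpoint value throughout $[1-n^{2s-3},1]$. Consequently,

$$\|X(S^{(j)})-x^*\|_q\ge cn^{1-2s-(3-2s)/q}\qquad(j\text{ odd}),$$

$$\|\nabla f(X(S^{(j)}))\|_2\ge cn^{s-3/2}e^{cn^{1-2s}}\qquad(j\text{ even}).$$

The first exponent is nonnegative exactly when (1) fails. The second lower bound tends to infinity.

In all three cases, choose $k$ with $S_k\le S^{(j)}<S_{k+1}$. Then $\ell_k\sim n_j$, and Lemma 4 transfers these conclusions from $X(S^{(j)})$ to $x^{(k)}$ almost surely. ∎
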